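# CONCENTRATION OF DETERMINANTS AND SPECTRA OF RANDOM MATRICES: A SHORT PROOF OF EL KAROUI'S THEOREM ON ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We consider sample covariance matrices whose dimension is proportional to the sample size. For elliptical data and their generalizations, El Karoui showed that the spectral distribution has an almost sure limit, described by a system of Marčenko–Pastur type.

We give a short proof of this theorem under weaker hypotheses. The determinant $\det(\mathrm{Id}+sB_n)$ of the scaled covariance matrix $B_n$ lies within a factor $e^{o(n)}$ of its mean. That mean is an explicit sum of nonnegative terms, and the limiting system locates the largest one.

The only deviation bound applied to the random matrix is Markov's inequality.

## 1. Introduction.

When a data set has about as many variables as observations, sample eigenvalues give a distorted picture of population eigenvalues. Marčenko and Pastur [14] described this distortion. Their equation has to be modified when each observation carries its own random scale, as in the elliptical models used for financial returns. El Karoui ([9], Theorem 2) found the appropriate system of equations for correlated data of this kind. His theorem allows scales with arbitrary tails and unbounded population spectra, and it assumes concentration of measure in place of independent coordinates. It is the main theorem of [9] and the subject of this paper. (The result of [9] on correlation matrices is separate, and we do not revisit it.)

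The proof in [9] follows the resolvent method. It removes one observation at a time to obtain approximate equations for two resolvent traces. The errors are controlled by exponential bounds for quadratic forms, rank-one perturbation estimates and Azuma's inequality. A subsequence argument then gives the limit, once tightness and a lower bound on an imaginary part have been established.

This method has since been shortened and extended. Bai and Zhou [3] and Yaskov [19] isolated weak concentration of quadratic forms as the relevant hypothesis. Yaskov's short proof [20] treats isotropic data without scales, and his universality principle [19] reduces more general models to Gaussian ones, which must then be solved. Oriol [16] gives a concise proof for weighted covariance matrices under stronger assumptions. Xie ([18], Theorem 11.1) obtains the system for bounded population covariances, with scales that may depend on the directions. Louart [13] proves quantitative estimates for general second-moment profiles. All of these arguments analyze resolvents.

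We work instead with $D=\det(\mathrm{Id}+sB_n)$ for $s>0$. Unlike a resolvent trace, $D$ has a mean that can be computed exactly from second moments. A few lines show that
$$\mathbf E(D)\,\mathbf E(1/D)=e^{o(n)},$$
so Markov's inequality gives $D=e^{o(n)}\mathbf E(D)$ almost surely. This one estimate gives both universality and almost sure convergence, and what remains is deterministic. No approximate equation has to be derived or shown to be stable.

Several ingredients are borrowed. The mean of a random Gram determinant is classical; see [21]. Marcus, Spielman and Srivastava [15] study conditional expectations of characteristic polynomials as independent rank-one terms are revealed, and we use the same martingale. For Wishart matrices, the expected characteristic polynomial has been compared with the random one in [8] and [10]. Reading a root distribution from polynomial coefficients is the theme of [1] and [12], and the link with independent trials is surveyed in [17]. Log-determinants also appear in [18], for a converse problem. Solving such systems by iterating holomorphic maps is standard; see [4] and [11]. Our contribution is Lemma 2, of which we know no earlier appearance, and the resulting route to the theorem.

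Sections 2.1–2.3 contain four short lemmas, and Section 2.4 states and proves the theorem. No result of [9] is used. The only fact quoted from the random matrix literature is the rank inequality (7).

## 2. Generalized elliptical data.

We write $A'$ for the transpose of $A$, $\preceq$ for the positive semidefinite order and $\mathbb C^+$ for the open upper half-plane. The spectral distribution of a symmetric matrix $A$ is $F^A$. The Stieltjes transform of a measure $F$ is $\int (t-z)^{-1}dF(t)$. The $j$th elementary symmetric polynomial is $e_j$, with $e_0=1$, and $e_j=0$ when $j$ exceeds the number of variables.

### 2.1. *Concentration of determinants.*

Let $M$ be the matrix with columns $u_1,\dots,u_n\in\mathbb R^d$. Expansion in principal minors and the Cauchy–Binet formula give
$$\det\Big(\mathrm{Id}+\sum_{k=1}^n u_ku_k'\Big)=\sum_{|I|=|K|}(\det M_{I,K})^2, \tag{1}$$
where $I$ and $K$ are sets of rows and columns. In particular, this determinant is integrable when the $u_k$ are independent and square integrable.

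**Lemma 1** (The mean). *Let $y_1,\dots,y_n$ be independent random vectors in $\mathbb R^d$ with $\mathbf E(y_ky_k')=T$. Let $\tau_1,\dots,\tau_d$ be the eigenvalues of $T$. For constants $t,\ell_1,\dots,\ell_n\ge0$,*
$$\mathbf E\det\Big(\mathrm{Id}+t\sum_{k=1}^n\ell_ky_ky_k'\Big)=\sum_{j=0}^n j!\,t^j\,e_j(\ell)\,e_j(\tau).$$

**Proof.** Let $Y$ have columns $y_k$, and let $|I|=|K|=j$. Expand both factors of $(\det Y_{I,K})^2$ over bijections $\sigma,\pi:K\to I$. By independence of the columns,
$$\mathbf E(\det Y_{I,K})^2=\sum_{\sigma,\pi}\operatorname{sgn}(\sigma)\operatorname{sgn}(\pi)\prod_{k\in K}T_{\sigma(k),\pi(k)}=j!\det T_{I,I}.$$
Now apply (1) with $u_k=\sqrt{t\ell_k}\,y_k$, and use $\sum_{|I|=j}\det T_{I,I}=e_j(\tau)$. □

**Lemma 2** (Concentration around the mean). *Let $u_1,\dots,u_n$ be independent, square integrable random vectors in $\mathbb R^d$. Suppose that*
$$\mathbf E\,|u_k'Au_k-\mathbf E(u_k'Au_k)|\le\eta$$
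*for every $k$ and every deterministic $A$ with $0\preceq A\preceq\mathrm{Id}$. Then $D=\det(\mathrm{Id}+\sum_k u_ku_k')$ satisfies*
$$\mathbf E(D)\,\mathbf E(1/D)\le(1+\eta)^n.$$
*Consequently, for every $\delta>0$,*
$$P\big(|\log D-\log\mathbf E(D)|\ge\delta n\big)\le2e^{-(\delta-\eta)n}.$$

**Proof.** Let $\mathbf E_k$ denote integration over $u_{k+1},\dots,u_n$, and put $D_k=\mathbf E_k(D)\ge1$. Fix $k$ and let $C=\mathrm{Id}+\sum_{i\ne k}u_iu_i'$. Since $D=(1+u_k'C^{-1}u_k)\det C$, we have
$$D_k=(1+q)\,\mathbf E_k(\det C),\qquad\text{where}\quad q=u_k'Au_k,\quad A=\frac{\mathbf E_k(C^{-1}\det C)}{\mathbf E_k(\det C)}.$$
Both $A$ and $\mathbf E_k(\det C)$ depend only on $u_1,\dots,u_{k-1}$. Also $0\preceq A\preceq\mathrm{Id}$, because $A$ is a weighted average of matrices $C^{-1}$. As $q\ge0$,
$$\frac{D_{k-1}}{D_k}=\frac{1+\mathbf E_{k-1}(q)}{1+q}\le1+|q-\mathbf E_{k-1}(q)|.$$
Hence $\mathbf E_{k-1}(1/D_k)\le(1+\eta)/D_{k-1}$. Iterating from $D_n=D$ down to $D_0=\mathbf E(D)$ proves the first claim. The second is Markov's inequality applied to $D/\mathbf E(D)$ and to $\mathbf E(D)/D$. □

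### 2.2. *Concentration of quadratic forms.*

Lemma 2 requires only a first moment. For a random vector $r\in\mathbb R^p$ with covariance $\Sigma$, write $\tilde r=r-\mathbf E(r)$ and
$$\varepsilon(r)=\sup_{0\preceq A\preceq\mathrm{Id}}\ \frac1p\,\mathbf E\,|\tilde r'A\tilde r-\operatorname{trace}(A\Sigma)|.$$

**Lemma 3.** *Suppose that $\Sigma\preceq(\log p)\,\mathrm{Id}$. Suppose also that for every convex $1$-Lipschitz function $\phi$, with $m_\phi$ a median of $\phi(r)$,*
$$P(|\phi(r)-m_\phi|>t)\le C\exp(-cp^{-\alpha}t^\kappa),\qquad t>0, \tag{2}$$
*where $C,c,\kappa>0$ and $0\le\alpha<\kappa/2$ are constants. Then $\varepsilon(r)\to0$ as $p\to\infty$.*

**Proof.** The variable $Z=\|A^{1/2}\tilde r\|_2$ is a convex $1$-Lipschitz function of $r$. Integrating (2) against $2t\,dt$ gives $\operatorname{var}(Z)=O(p^{2\alpha/\kappa})$, uniformly in $A$. Also $\mathbf E(Z^2)=\operatorname{trace}(A\Sigma)\le p\log p$. If $Z_1$ is an independent copy of $Z$, then
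$$\mathbf E|Z^2-\mathbf E(Z^2)|\le\mathbf E|(Z-Z_1)(Z+Z_1)|\le\sqrt{8\operatorname{var}(Z)\,\mathbf E(Z^2)}=o(p).\qquad\square$$

This covers all three classes of vectors admitted in [9]. Those of Lemmas 7 and 8 there are defined by (2) and the bound on $\Sigma$. Those of Corollary 3 there are $1$-Lipschitz images of vectors satisfying (2) for all $1$-Lipschitz functions, so they satisfy (2) by composition.

### 2.3. *A lemma on independent trials.*

To find the largest term in Lemma 1, we compare a sum of Bernoulli variables with a Poisson variable. The monotonicity in the proof below goes back to Darroch [7], and identity (3) is familiar from the Stein–Chen method [5, 6].

**Lemma 4.** *Let $U$ be the number of successes in finitely many independent trials, and let $\bar U$ be its mean. For integers $j\ge1$, the difference*
$$jP(U=j)-\bar U\,P(U=j-1)$$
*is nonnegative if $j\le\bar U$, and nonpositive if $j\ge\bar U+2$.*

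**Proof.** Let $\pi_i$ be the success probability of trial $i$, and let $U_i$ count the successes in the other trials. We have $jP(U=j)=\sum_i\pi_iP(U_i=j-1)$ and, for each $i$,
$$P(U=j-1)=(1-\pi_i)P(U_i=j-1)+\pi_iP(U_i=j-2).$$
Therefore
$$jP(U=j)-\bar U\,P(U=j-1)=\sum_i\pi_i^2\,[P(U_i=j-1)-P(U_i=j-2)]. \tag{3}$$

We show by induction on $j$, for all families of trials at once, that $P(U=j)\ge P(U=j-1)$ when $j\le\bar U$. This is clear for $j=0$. If $1\le j\le\bar U$, then $j-1\le\mathbf E(U_i)$, so (3) is nonnegative by the induction hypothesis. This completes the induction and proves the first claim.

Exchanging successes and failures shows that $P(U=j+1)\le P(U=j)$ when $j\ge\bar U$. Applied to each $U_i$, this makes (3) nonpositive when $j-2\ge\bar U$. □

### 2.4. *The Marčenko–Pastur-type system.*

For each $n$, let $r_1,\dots,r_n$ be i.i.d. vectors in $\mathbb R^p$ with covariance $\Sigma$. The observations are
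$$v_k=\mu+\lambda_k\Gamma r_k,\qquad k=1,\dots,n,$$
where $\mu\in\mathbb R^d$, $\Gamma$ is a $d\times p$ matrix and the $\lambda_k$ are real. The collection $(\Gamma,\lambda_1,\dots,\lambda_n)$ may be random, and is independent of $(r_1,\dots,r_n)$. Dependence between different values of $n$ is unrestricted. Let $X$ have rows $v_k'$, and put
$$\theta_n=\frac dp,\qquad T=\Gamma\Sigma\Gamma',\qquad B_n=\frac{\theta_n}{n}X'X.$$

**Theorem A.** *Assume the following as $n\to\infty$.*

- *$p/n\to\rho\in(0,\infty)$ and $\theta_n\to\theta\in(0,\infty)$. Put $\xi=\theta^2\rho$.*
- *$\varepsilon(r_1)\to0$.*
- *Almost surely, $F^T$ and the empirical distribution of the $\lambda_k$ converge weakly to nonrandom probability measures $H\ne\delta_0$ and $\nu\ne\delta_0$, respectively.*
- *Almost surely, the sequence $F^{\Gamma\Gamma'}$ is tight.*

*Then, for each $z\in\mathbb C^+$, the system*
$$w=\int\frac{\tau\,dH(\tau)}{\tau b-z},\qquad b=\int\frac{\theta\lambda^2\,d\nu(\lambda)}{1+\xi\lambda^2w} \tag{4}$$
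*has exactly one solution with $w\in\mathbb C^+$. Almost surely, $F^{B_n}$ converges weakly to a nonrandom probability measure, whose Stieltjes transform is*
$$m(z)=\int\frac{dH(\tau)}{\tau b(z)-z}. \tag{5}$$
*Moreover,*
$$1+zm(z)=w(z)b(z). \tag{6}$$
*The same holds if $X$ is replaced by the column-centered matrix $X-\bar X$.*

By Lemma 3, this contains Theorem 2 of [9]. In particular, it covers the elliptical and Gaussian copula examples given there. The assumption in [9] that $\operatorname{trace}(T)/d$ stays bounded is not needed, and convergence of $F^{\Gamma\Gamma'}$ has been relaxed to tightness.

#### 2.4.1. *Preliminaries.*

Put $\gamma=\theta\rho=\lim d/n$ and $\ell_k=\theta_n\lambda_k^2$. Almost surely, the empirical distribution of the $\ell_k$ tends to the image $L\neq\delta_0$ of $\nu$ under $\lambda\mapsto\theta\lambda^2$. The second equation in (4) reads
$$b=\int\frac{\ell\,dL(\ell)}{1+\gamma w\ell}.$$
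Identity (6) follows at once from (4) and (5). We will work at negative $z$, so we solve the system on all of $\Omega=\mathbb C\setminus[0,\infty)$.

**Lemma 5.** *There are holomorphic functions $w,b,m$ on $\Omega$ satisfying (4) and (5), such that:*

*(i) $w,b>0$ on $(-\infty,0)$, and $wb\to0$ as $z\to-\infty$;*

*(ii) for $z\in\mathbb C^+$, $w(z)$ lies in $\mathbb C^+$ and is the only solution of (4) there.*

**Proof.** Write $z=-\zeta^2$, with $\zeta$ in the open right half-plane $\mathbb H$. In the variables $x=\gamma\zeta w$ and $y=b/\zeta$, the system becomes
$$x=f_\zeta(y):=\gamma\int\frac{\tau\,dH(\tau)}{\zeta+\tau y},\qquad y=g_\zeta(x):=\int\frac{\ell\,dL(\ell)}{\zeta+\ell x}.$$
For $x,y\in\mathbb H$, the integrands are bounded by $1/\operatorname{Re}y$ and $1/\operatorname{Re}x$, and have positive real part when $\tau,\ell>0$. So $f$ and $g$ are holomorphic maps from $\mathbb H^2$ to $\mathbb H$. Start from any constant $x_0>0$ and define $x_{k+1}=f_\zeta(g_\zeta(x_k))$.

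For real $\zeta$, the map $f_\zeta\circ g_\zeta$ is increasing on $(0,\infty)$. Since $xg_\zeta(x)$ increases from $0$, the ratio
$$\frac{f_\zeta(g_\zeta(x))}{x}=\gamma\int\frac{\tau\,dH(\tau)}{\zeta x+\tau xg_\zeta(x)}$$
decreases strictly and continuously from $\infty$ to $0$. So there is exactly one positive fixed point, and $x_k$ converges to it monotonically.

By Vitali's theorem, the bounded holomorphic functions $(x_k-1)/(x_k+1)$ of $\zeta$ therefore converge throughout $\mathbb H$. Their limit has modulus less than $1$, by the maximum principle. Thus $x_k$ converges to a holomorphic fixed point $x:\mathbb H\to\mathbb H$, which does not depend on $x_0$. With $y=g_\zeta(x)$, this defines $w$, $b$ and $m=\zeta^{-1}\int(\zeta+\tau y)^{-1}dH(\tau)$.

(i) For real $\zeta$, we have $x,y>0$ and $xy=xg_\zeta(x)\le1$. So $x\le1$ or $y\le1$. The functions $xg_\zeta(x)$ and $yf_\zeta(y)$ are increasing, and hence
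$$\gamma wb=xy\le g_\zeta(1)+f_\zeta(1)\to0\qquad\text{as }\zeta\to\infty.$$

(ii) For $z\in\mathbb C^+$, eliminating $b$ writes (4) as $w=\Phi(w)$, where $\Phi$ is a holomorphic self-map of $\mathbb C^+$. Since $\operatorname{Im}\zeta<0$, the points $x_k/(\gamma\zeta)$ start in $\mathbb C^+$ and form an orbit of $\Phi$. Thus $\operatorname{Im}w(z)\ge0$. Then (4) gives $\operatorname{Im}b(z)\le0$, and so $\operatorname{Im}w(z)>0$. Different choices of $x_0$ give the same limit, so $\Phi$ is not the identity. By Schwarz's lemma, it has at most one fixed point. □

We also make the usual reduction by rank, as in [9]. For $d\times N$ matrices $M_1$ and $M_2$, eigenvalue interlacing gives
$$\sup_t|F^{M_1M_1'}(t)-F^{M_2M_2'}(t)|\le\frac{\operatorname{rank}(M_1-M_2)}{d}; \tag{7}$$
see [2], Theorem A.44. Removing $\bar X$, $\mu$ or $\mathbf E(r_1)$ changes $X$ by a matrix of rank at most one. So it suffices to treat $B_n$ with $\mu=0$ and $\mathbf E(r_1)=0$.

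Choose deterministic $K_n\to\infty$ with $K_n^2\,\varepsilon(r_1)\to0$. Replace by zero each $\lambda_k$, and each singular value of $\Gamma$, whose square exceeds $K_n$. By tightness, almost surely only $o(n)$ of these numbers change. So $\nu$ is unaffected. By (7), applied to $\Gamma\Sigma^{1/2}$ and to $\sqrt{\theta_n/n}\,X'$, so are $H$ and the conclusion of the theorem. We may therefore assume that
$$B_n=\frac1n\sum_{k=1}^n\ell_k\,\Gamma r_kr_k'\Gamma',\qquad\mathbf E(r_1)=0,\qquad\ell_k\le\theta_nK_n,\qquad\Gamma'\Gamma\preceq K_n\mathrm{Id}.$$

#### 2.4.2. *Proof of Theorem A.*

• *Replacing the determinant by its mean*

Fix $s>0$, condition on $(\Gamma,\lambda_1,\dots,\lambda_n)$, and let $\tau_1,\dots,\tau_d$ be the eigenvalues of $T$. By Lemma 1, the conditional mean of $\det(\mathrm{Id}+sB_n)$ is
$$Q_n(s)=\sum_{j=0}^n t_j,\qquad t_j=j!\,(s/n)^j\,e_j(\ell)\,e_j(\tau).$$
If $0\preceq A\preceq\mathrm{Id}$, then $0\preceq\Gamma'A\Gamma\preceq K_n\mathrm{Id}$. So Lemma 2 applies to $u_k=\sqrt{s\ell_k/n}\,\Gamma r_k$ with
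$$\eta=s\,(d/n)\,K_n^2\,\varepsilon(r_1)\to0.$$
This $\eta$ is deterministic, so the probability bound of Lemma 2 also holds unconditionally. By the Borel–Cantelli lemma, for each $s>0$,
$$\log\det(\mathrm{Id}+sB_n)=\log Q_n(s)+o(n)\qquad\text{a.s.} \tag{8}$$

• *Locating the largest term*

Take $w,b>0$ from Lemma 5 at $z=-1/s$, and put $a=\gamma wb$. Keeping $\Gamma$ and the $\lambda_k$ fixed, let $U$ and $V$ count the successes in auxiliary independent trials with success probabilities
$$\frac{\gamma w\ell_k}{1+\gamma w\ell_k}\quad(k\le n)\qquad\text{and}\qquad\frac{sb\tau_i}{1+sb\tau_i}\quad(i\le d),$$
respectively. These are bounded continuous functions of $\ell_k$ and $\tau_i$. The two equations in (4) therefore say that the means satisfy
$$\bar U/n\to a\qquad\text{and}\qquad\bar V/n\to a\qquad\text{a.s.}$$

As functions of $j$, $P(U=j)$ is proportional to $(\gamma w)^je_j(\ell)$ and $P(V=j)$ to $(sb)^je_j(\tau)$. So $t_j$ is proportional to
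$$\frac{j!}{(an)^j}\,P(U=j)\,P(V=j).$$
With $N=\bar U\bar V/(an)$, Lemma 4 gives
$$t_j\ge\frac Nj\,t_{j-1}\quad\text{if }1\le j\le\min(\bar U,\bar V),\qquad t_j\le\frac Nj\,t_{j-1}\quad\text{if }j\ge\max(\bar U,\bar V)+2.$$
Let $t_J$ be a largest term. It is positive, since $t_0=1$. The first inequality at $j=J+1$ and the second at $j=J$ force
$$\min(\bar U,\bar V,N)-1\le J\le\max(\bar U,\bar V,N)+2.$$
Hence $J/n\to a$ a.s.

• *Recovering the spectral distribution*

For real $h$, keeping only the $J$th term gives
$$Q_n(se^h)\ge e^{hJ}t_J\ge\frac{e^{hJ}}{n+1}\,Q_n(s). \tag{9}$$
Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $B_n$, let $m_n$ be the Stieltjes transform of $F^{B_n}$, and put
$$\psi_n(h)=\frac1n\sum_{i=1}^d\log(1+se^h\beta_i).$$
Its derivatives satisfy $\dot\psi_n(0)=(d/n)(1+zm_n(z))$ and $0\le\ddot\psi_n\le d/(4n)$. For each fixed $h$, (8), (9) and Taylor's formula give, almost surely,
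$$ah-o(1)\le\psi_n(h)-\psi_n(0)\le h\dot\psi_n(0)+\frac{d}{8n}h^2.$$
Taking $h=\pm1,\pm\frac12,\pm\frac13,\dots$ shows that $\dot\psi_n(0)\to a$ a.s. By (6), $a=\gamma(1+zm(z))$. Thus $m_n(z)\to m(z)$ a.s.

Fix an outcome for which this holds at every rational $z<0$. Let $F$ be any subsequential vague limit of $F^{B_n}$; such limits exist by Helly's theorem. The Stieltjes transform of $F$ agrees with $m$ at the negative rationals, and therefore on $\Omega$. This determines $F$. By (6) and Lemma 5(i), its mass is $\lim_{z\to-\infty}(-zm(z))=1$. So $F^{B_n}$ converges weakly to the nonrandom probability measure $F$. Together with Lemma 5(ii), this proves the theorem. □

## 3. Conclusion.

El Karoui's theorem follows from an exact formula for an expected determinant and a first-moment bound on its reciprocal. The formula explains why the limit depends on the law of $r_1$ only through its covariance. The two limiting equations say that the trials attached to the scales and those attached to the population eigenvalues have asymptotically the same mean, $\gamma wb\,n$. Concentration of measure enters only in Lemma 3, so any other proof that $\varepsilon(r_1)\to0$ yields the same conclusion.
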